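# On the Size of Q-Learning Iterates for Stochastic Shortest Path Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Q-learning under total asynchrony for stochastic shortest path (SSP) problems with bounded costs of either sign. For finite problems, Yu and Bertsekas [YB13] proved that the iterates are bounded with probability one. We determine how the bound grows with the number $N$ of state-control pairs when the conditioning of the problem is fixed. If the $n$th update of a pair uses stepsize $1/n$, the worst case is linear in $N$; if it uses $1/(n+1)$, the worst case is logarithmic. We find the leading constants, and we do the same for synchronous, sweeping and randomly sampled updates. For problems of degree $d$, the logarithmic bound improves to the sharp order $\log d+\sqrt{\log N}$. For countable problems of bounded degree, we prove that a Robbins–Monro stepsize sequence in $(0,1]$ guarantees boundedness and convergence of every Q-factor if and only if none of its terms equals one.

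## 1 Introduction

In a stochastic shortest path (SSP) problem, a controller steers a Markov chain toward a cost-free absorbing state and pays the undiscounted sum of the costs incurred on the way. A policy is *proper* if it reaches that state with probability one (w.p.1) from everywhere, and *improper* otherwise. The standard finite model is that of Bertsekas and Tsitsiklis [BT91]:

**Assumption 1.1.**

*(i) Some stationary deterministic policy is proper.*

*(ii) Each improper stationary deterministic policy has cost $+\infty$ from some state.*

Q-learning (Watkins [Wat89]) solves such problems from sampled transitions. In a discounted problem with bounded costs, its iterates stay in a ball whose radius does not depend on the size of the problem or the order of the updates. Under Assumption 1.1 there need be no such ball, because the sampled costs around a cycle can be negative although the expected costs are positive. The convergence theorem of Tsitsiklis [Tsi94] therefore assumes that the iterates are bounded, and Yu and Bertsekas [YB13] proved that they are, w.p.1. Their proof starts at a random time after which all empirical averages remain accurate. It does not estimate how far the iterates have moved by then, and for infinitely many states such a time need not exist.

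In this paper we ask how large the iterates become. We fix a margin $\lambda$ by which Assumption 1.1 holds, and let the number $N$ of state-control pairs grow. The answer depends on something that plays no role in finite-dimensional convergence theory: whether any one stepsize equals one. The rules $1/n$ and $1/(n+1)$ give worst cases of order $N$ and $\log N$, respectively.

This difference has lasting effects. On a one-state problem whose Q-factors are updated in sweeps, the first rule keeps the greedy policy improper for exponentially many sweeps in $N$. The second rule recovers from its excursion within a power of $\log N$ sweeps. With countably many states, the first rule can diverge, whereas the second converges under every totally asynchronous schedule.

Section 2 gives the setting and reviews earlier work. Section 3 states the results and proves the upper bounds and convergence, beginning with a pathwise inequality in Section 3.1. Section 4 obtains all the lower bounds from one family of examples.

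## 2 Preliminaries

### 2.1 Notation and Definitions

The state space is $S\cup\{0\}$, where $S$ is finite or countable and $0$ is the absorbing state. Functions on $S$ are extended by the value $0$ at state $0$. State $i$ has a finite control set $U(i)$, with $U(0)=\{0\}$. Let $R=\{(i,u): i\in S,\ u\in U(i)\}$ and $N=|R|$. Using the pair $x\in R$ produces a bounded random cost $c$ and a successor $j$, possibly dependent. Let $g(x)$ be the mean cost and $p_{xj}$ the transition probabilities.

The *transition graph* has vertex set $S$, and an arc $i\to j$ if $p_{xj}>0$ for some $x=(i,u)$. A problem has *degree at most $d$* if every state has at most $d$ controls and at most $d$ outgoing arcs. All problems below have finite degree, and we take $d\ge2$. A walk $\pi$ in the graph has $|\pi|\ge 0$ arcs and may repeat states. We write $R(\pi)$ for the set of pairs whose state lies on $\pi$.

The cost of a policy is the limit inferior of its expected $k$-stage costs. Let $J^*$ be the optimal cost, and define

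$$Q^*(x)=g(x)+\sum_j p_{xj}J^*(j),\qquad (TJ)(i)=\min_{x=(i,u)}\Big\{g(x)+\sum_j p_{xj}J(j)\Big\}.$$

We write $\|\cdot\|$ for the sup-norm, $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$. To compare problems of different sizes we use a quantitative form of Assumption 1.1.

**Assumption 2.1** (Margin $\lambda\in(0,1)$)**.** *There are a stationary deterministic policy $\mu$ and functions $V\le W$, with $V$ bounded and $|W(j)-W(i)|$ bounded over the arcs, such that the random variables*

$$X^x=c+V(j)-V(i),\quad x=(i,u)\in R,\qquad\quad \bar X^x=W(i)-c-W(j),\quad x=(i,\mu(i)),$$

*take values in $[-1,1]$ and have mean at least $\lambda$.*

**Lemma 2.1.**

*(a) A finite problem satisfying Assumption 1.1 satisfies Assumption 2.1 for some $\lambda$, after a change in the unit of cost.*

*(b) Under Assumption 2.1, $T^kV\uparrow J^*$ and $T^kW\downarrow J^*$ pointwise.*

*Proof.* (a) Let $\mu$ be proper, and let $W$ be its cost when $g$ is replaced by $g+1$. Every recurrent class $E\subset S$ of a stationary deterministic policy has positive average cost. Otherwise, following that policy on $E$ and $\mu$ elsewhere would violate Assumption 1.1(ii). Hence Assumption 1.1 persists for the costs $g-\eta$ with $\eta>0$ small. Let $V$ be the optimal cost of that problem, which solves its Bellman equation [BT91]. Then $V\le W$, $\mathrm E X^x\ge\eta$ and $\mathrm E\bar X^x=1$. It remains to rescale.

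(b) Since $TV\ge V$ and $TW\le W$, both sequences converge monotonically to solutions of $J=TJ$ lying between $V$ and $W$. Let $J$ be such a solution. Fix a policy and an initial state $i$, and let $\{i_k\}$ be the state process and $\sigma$ its absorption time.

The $k$-stage cost is at least $\lambda\mathrm E\min\{k,\sigma\}-2\|V\|$, so the total cost is infinite if $\mathrm E\sigma=\infty$. If $\mathrm E\sigma<\infty$, then $\mathrm E|J(i_k)|\le C(1+k)\mathbf P(\sigma>k)\to0$ for some constant $C$. The $k$-stage cost is also at least $J(i)-\mathrm EJ(i_k)$, with equality for a policy attaining the minimum in $TJ$. That policy has $k$-stage costs at most $J(i)+\|V\|$, hence $\mathrm E\sigma<\infty$. Therefore $J=J^*$. □

### 2.2 Q-Learning Algorithm

Each $x\in R$ has an i.i.d. sequence of samples $(c^x_n,j^x_n)$, $n\ge1$, and these sequences are independent. Let $X_n^x$ be the corresponding copies of $X^x$, and let $\Sigma^x_n=X^x_1+\dots+X^x_n$. If $x$ receives its $n$th update at time $t$, then, with $j=j^x_n$,

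$$Q_{t+1}(x)=(1-\gamma_n)Q_t(x)+\gamma_n\Big(c^x_n+\min_{v\in U(j)}Q_{\tau^{jv}_t(x)}(j,v)\Big). \tag{2.1}$$

Here $\tau^{jv}_t(x)\le t$ are delayed times and $Q_t(0,0)=0$. Components that are not updated keep their values. We write $n_t(x)$ for the number of updates of $x$ before time $t$.

**Assumption 2.2.** *The stepsizes $\gamma_n\in(0,1]$ are deterministic, $\sum_n\gamma_n=\infty$, and $\sum_n\gamma_n^2<\infty$.*

A *schedule* specifies the pairs updated at each time and the delayed times. It is *complete* if every pair is updated infinitely often and every $\tau_t^{jv}(x)\to\infty$. A *totally asynchronous* schedule is arbitrary. In our upper bounds it may even depend on future samples, while our lower bounds use complete, nonanticipating schedules. We also consider three classes without delays:

(i) *Synchronous:* all pairs are updated at each time.

(ii) *Sweeping:* pairs are updated one at a time, in successive sweeps that each contain every pair once, in any order.

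(iii) *Random:* at each time one pair is drawn uniformly from $R$, independently of everything else.

For these classes, the number of *rounds* elapsed at time $t$ is $s(t)=t$ in case (i), and $s(t)=t/N$ otherwise.

We measure the iterates against the constraints

$$Q(i,u)\ge V(i),\qquad Q(i,\mu(i))\le W(i),\qquad (i,u)\in R. \tag{2.2}$$

Unless stated otherwise, $Q_0$ satisfies (2.2); one such choice is $Q_0(i,u)=V(i)$. For a fixed schedule, changing $Q_0$ by $\Delta$ in sup-norm changes every iterate by at most $\Delta$. Define the *overshoot* by

$$Z(i)=\sup_t\max\Big\{0,\ \max_u\big(V(i)-Q_t(i,u)\big),\ Q_t(i,\mu(i))-W(i)\Big\},\qquad Z=\sup_i Z(i).$$

The minimum in (2.1) lies between $V(j)-Z(j)$ and $W(j)+Z(j)$. So every Q-factor is bounded if every $Z(i)$ is finite. In a finite problem, $\sup_t\|Q_t\|$ and $Z$ differ by at most a constant determined by $\|V\|$, $\|W\|$ and $\|Q_0\|$.

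Let $Z^*(i)$ be the supremum of $Z(i)$ over all schedules. It is measurable, since each $Q_t(x)$ depends on finitely many scheduling decisions. For classes (i)–(iii), the *recovery time* $\rho$ is the least number $\rho\ge1$ such that $Q_t$ satisfies (2.2) whenever $s(t)>\rho$.

### 2.3 Boundedness of Q-Learning: Earlier Results

**Theorem 2.1** ([Tsi94, YB13])**.** *For a finite problem under Assumptions 1.1 and 2.2, and a complete nonanticipating schedule, $\{Q_t\}$ is bounded and converges to $Q^*$ w.p.1.*

The cited results also allow random stepsizes and costs of finite variance. Yu [Yu14] extends them to SSP games. Stability results based on differential equations, under more restricted asynchrony, are given in [ABB02, YWS24]. These results are qualitative.

Quantitative bounds are known in other settings. Chen, Maguluri and Zubeldia [CMZ23] prove maximal concentration inequalities for contractions, and Bravo and Cominetti [BC24] bound the residuals of synchronous nonexpansive iterations. Peng [Pen26] analyzes discounted Q-learning using Bellman envelopes and the update count of each pair. None of these covers total asynchrony with improper policies.

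The rule $1/n$ is known to be slow for discount factors near one [Sze97, EM03], but that effect is shared by $1/(n+1)$. For countable state spaces, [AFJP26] exhibits a failure of Q-learning in a queueing model that can become transient. In our counterexample every pair is updated infinitely often.

We use several classical ideas. The variables $X^x$ are reduced, or potential-shaped, costs [NHR99]. The reflected process below is a weighted form of Lindley's recursion [Lin52], and the maximum over walks resembles a greedy lattice animal [CGGK93]. Our examples compound the bias of a minimum of noisy estimates, identified in [TS93]. We also use the Kac–Spitzer formula [Spi56]: a random walk $\{s_k\}$ with integrable i.i.d. increments and $s_0=0$ satisfies

$$\mathrm E\max_{0\le k\le n}s_k=\sum_{k=1}^n \frac{\mathrm E[s_k^+]}{k}. \tag{2.3}$$

## 3 Main Results

Assumptions 2.1 and 2.2 are in force, and $\lambda$ is fixed. Let $\{B_n\}$ be the random walk from $0$ with steps $\pm1$ of mean $\lambda$, and put

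$$q=\frac{1-\lambda}{2},\qquad \theta=\log\frac{1+\lambda}{1-\lambda},\qquad \kappa=\sum_{n\ge1}\frac{\mathrm E[B_n^-]}{n^2}.$$

We say that a quantity has *worst case* $z_N$ for a class of schedules if two conditions hold for every $\epsilon>0$ as $N\to\infty$. First, its probability of exceeding $(1+\epsilon)z_N$ tends to zero, uniformly over all problems with $N$ pairs and margin $\lambda$ and all schedules in the class. Second, for some such problems and schedules, its probability of exceeding $(1-\epsilon)z_N$ tends to one.

**Theorem 3.1.** *(a) The overshoot $Z$ has the following worst case $z_N$.*

| Schedule | $\gamma_n=1/n$ | $\gamma_n=1/(n+1)$ |
|---|---|---|
| Synchronous | $\log\log N$ | $\log\log N$ |
| Sweeping | $qN$ | $\log\log N$ |
| Random | $qN$ | $\log N/\log\log N$ |
| Totally asynchronous | $\kappa N$ | $\theta^{-1}\log N$ |

*(b) In the first three rows, $\log\rho$ has worst case $z_N/\lambda+\log\log N$.*

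The next theorem bounds each component independently of the number of states.

**Theorem 3.2.** *Let $\gamma_n=1/(n+1)$.*

*(a) In a finite or countable problem of degree at most $d$, every state $i$ satisfies*

$$\mathbf P\big(Z^*(i)>2z\big)\le 9e^{-\lambda z^2/4},\qquad z\ge 8\lambda^{-2}(2+\log d).$$

*(b) Let $N$ be large and $2\le d\le N$. Over all problems with at most $N$ pairs and degree at most $d$, and all schedules, the supremum of $\mathrm EZ$ is of order $\log d+\sqrt{\log N}$, with constants depending only on $\lambda$.*

The last theorem identifies the stepsizes for which Theorem 2.1 extends to countable problems under Assumption 2.1.

**Theorem 3.3.**

*(a) Suppose $\gamma_n<1$ for all $n$. In any finite or countable problem of finite degree, the following holds w.p.1. For every bounded $Q_0$, every schedule and every $x\in R$, the sequence $\{Q_t(x)\}$ is bounded, and it converges to $Q^*(x)$ if the schedule is complete.*

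*(b) Suppose $\gamma_n=1$ for some $n$. Then there are a countable problem of finite degree and margin $\lambda$, and a deterministic complete schedule without delays, such that with $Q_0=0$, $\liminf_tQ_t(x)=-\infty$ w.p.1 for some pair $x$ at every state.*

We prove a pathwise bound in Section 3.1 and the upper bounds of Theorem 3.1 in Section 3.2. Section 3.3 gives the upper bounds of Theorem 3.2, and Section 3.4 proves Theorem 3.3(a). The remaining assertions are proved in Section 4.

### 3.1 A Pathwise Bound

Put $e_t(i,u)=V(i)-Q_t(i,u)$ and $\zeta_t(i)=\max_u e_t(i,u)^+$. Then $e_0\le0$, and if $x$ receives its $n$th update at time $t$, Eq. (2.1) gives

$$e_{t+1}(x)\le(1-\gamma_n)e_t(x)+\gamma_n\Big(\max_{\tau\le t}\zeta_\tau(j^x_n)-X^x_n\Big). \tag{3.1}$$

Without delays, the maximum may be replaced by $\zeta_t(j^x_n)$.

The quantities $Q_t(i,\mu(i))-W(i)$ satisfy the same relations on the smaller set of pairs $(i,\mu(i))$, with $\bar X$ in place of $X$. To see this, bound the minimum in (2.1) by the term $v=\mu(j)$. Our bounds on the overshoot and recovery time use only these relations. We therefore argue for $e_t$, and double the exceptional probabilities to cover both sides.

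Fix $z,\delta\ge0$. For each $x$, set $D^x_0=z$ and $L^x_0=0$, and define

$$\tilde D^x_n=(1-\gamma_n)D^x_{n-1}+\gamma_n(X^x_n-\delta),\qquad D^x_n=(\tilde D^x_n)^+,\qquad L^x_n=L^x_{n-1}+(\tilde D^x_n)^-. \tag{3.2}$$

These processes are independent across pairs and do not involve the schedule. The next lemma shows that $L^x_\infty$ bounds what pair $x$ can add to the overshoot above level $z$.

**Lemma 3.1.** *For every schedule and every $i\in S$,*

$$\sup_t\zeta_t(i)\le z+\sup_{\pi\text{ starting at }i}\Big\{\sum_{x\in R(\pi)}L^x_\infty-\delta|\pi|\Big\}. \tag{3.3}$$

*Proof.* Let $\Psi_t(i)\in[0,\infty]$ be the right side of (3.3) with $L^x_{n_t(x)}$ in place of $L^x_\infty$. It is nondecreasing in $t$. Prefixing an arc $i\to j$ to a walk from $j$ shows that $\Psi_t(j)\le\Psi_t(i)+\delta$.

We prove by induction that

$$e_t(x)\le\Psi_t(i)-D^x_{n_t(x)},\qquad x=(i,u)\in R.$$

At $t=0$ the right side is zero. Suppose the claim holds up to time $t$. It persists for pairs that are not updated, so let $x$ receive its $n$th update at time $t$. We may assume $\Psi_t(i)<\infty$. The maximum in (3.1) is at most $\Psi_t(i)+\delta$, and hence

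$$e_{t+1}(x)\le\Psi_t(i)-\tilde D^x_n=\Psi_t(i)+(L^x_n-L^x_{n-1})-D^x_n\le\Psi_{t+1}(i)-D^x_n.$$

The last inequality holds because $x\in R(\pi)$ for every walk starting at $i$. □

**Remark 3.1.** This gives a short route to the boundedness theorem of [YB13]. Take $\delta=0$, suppose all $\gamma_n<1$, and put $\Pi_n=\prod_{k\le n}(1-\gamma_k)>0$. Until the first reflection, $\tilde D^x_n$ equals $\Pi_nz$ plus a weighted average of the $X^x_k$, which is eventually positive w.p.1. With finitely many pairs, some finite $z$ therefore makes every $L^x_\infty$ vanish, and then $\zeta_t\le z$. A unit stepsize erases $z$ from (3.2), which is the source of the dichotomy in our theorems.

For the two harmonic rules, the process (3.2) is explicit. Let $M^x_n=\max_{0\le k\le n}(k\delta-\Sigma^x_k)$.

**Lemma 3.2.**

*(a) If $\gamma_n=1/(n+b)$ with $b\in\{0,1\}$, then*

$$L^x_n-L^x_{n-1}=\frac{(M^x_n-bz)^+-(M^x_{n-1}-bz)^+}{n+b}.$$

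*(b) For $y\ge0$, $\mathbf P(M^x_\infty>y)$ is at most $e^{-\theta y}$ if $\delta=0$, and at most $e^{-\lambda y}$ if $\delta=\lambda/2$.*

*Proof.* (a) The sequence $u_n=(n+b)D^x_n$ satisfies $u_n=(u_{n-1}+X^x_n-\delta)^+$ with $u_0=bz$. Its solution is $u_n=bz+\Sigma^x_n-n\delta+(M^x_n-bz)^+$. Now use $(n+b)(\tilde D^x_n)^-=u_n-u_{n-1}-X^x_n+\delta$.

(b) Convexity gives $\mathrm Ee^{-\theta X^x}\le\cosh\theta-\lambda\sinh\theta=1$. Hoeffding's lemma gives $\mathrm Ee^{\lambda(\lambda/2-X^x)}\le1$. Apply the maximal inequality to the resulting nonnegative supermartingales. □

### 3.2 Bounds in Terms of the Number of Pairs

Here $\gamma_n=1/(n+b)$ with $b\in\{0,1\}$. "With high probability" means with probability tending to one as $N\to\infty$, uniformly over problems and schedules.

#### 3.2.1 Totally asynchronous schedules

Take $\delta=0$. If $b=1$, choose $z=\max_xM^x_\infty$ on each sample path. All $L^x_\infty$ vanish, so Lemmas 3.1 and 3.2 give

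$$\mathbf P(Z>y)\le2Ne^{-\theta y}.$$

If $b=0$, Lemma 3.1 with $z=0$ bounds $\zeta_t$ by $\sum_xL^x_\infty$. The summands are independent, and their variances are uniformly bounded because $L^x_\infty\le M^x_\infty$. By Lemma 3.2(a) and (2.3),

$$\mathrm EL^x_n=\sum_{k\le n}\frac{\mathrm E[(\Sigma^x_k)^-]}{k^2}. \tag{3.4}$$

A variable in $[-1,1]$ is the conditional mean of a $\pm1$ variable. Jensen's inequality, followed by a monotone coupling, therefore gives $\mathrm E[(\Sigma^x_k)^-]\le\mathrm E[B_k^-]$. So $\mathrm EL^x_\infty\le\kappa$, and Chebyshev's inequality gives the required bound.

#### 3.2.2 Synchronous and sweeping schedules

We begin with facts common to classes (i)–(iii). Let $\zeta_t=\max_i\zeta_t(i)$ and $Z_t=\max_{\tau\le t}\zeta_\tau$. If $x$ was updated at times $t_1<\dots<t_n$ before $t$, with $n\ge1$, then unrolling (3.1) gives

$$(n+b)\,e_t(x)\le\sum_{k=1}^n\big(\zeta_{t_k}-X^x_k\big). \tag{3.5}$$

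Fix $\eta\in(0,1/2)$, let $s_0=\lceil K\log N\rceil$, and define $t_0$ by $s(t_0)=s_0$. For $K=K(\eta,\lambda)$ large, the Hoeffding and Chernoff bounds and a union bound show that with high probability, for all $x$,

$$\Sigma^x_n\ge(1-\eta)\lambda n\quad(n\ge s_0/2),\qquad\quad |n_t(x)-s(t)|\le\eta\, s(t)\quad(t\ge t_0). \tag{3.6}$$

We work on this event. By (3.5), an update with index $n\ge s_0/2$ cannot increase $Z_t$. In particular $Z_\infty=Z_{t_0}$.

The $n$th synchronous round increases $Z_t$ by at most $\gamma_n$. Hence $Z_\infty\le\log\log N+O(1)$.

For a sweeping schedule, let $Z'$ and $Z''$ be the values of $Z_t$ before and after the $n$th sweep. By (3.1), $Z''\le(1-\gamma_n)Z'+\gamma_n(Z''+1)$. So if $\gamma_n<1$, then $Z''-Z'\le1/(n+b-1)$, and these sweeps together contribute at most $\log\log N+O(1)$.

If $b=0$, the first update of $x$ increases $Z_t$ by at most $(X^x_1)^-\le(1-X^x_1)/2$. This has mean at most $q$. So with high probability the first updates contribute at most $(q+\eta)N$.

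#### 3.2.3 Random schedules

Let $b=0$. Suppose the $n$th update of $x$, at time $t$, increases $Z_t$. Then (3.5) gives $nZ_t<Z_{t_1}+(n-1)Z_t+n$, so

$$Z_t-Z_{t_1}<n<s_0 .$$

Divide $[0,t_0)$ into intervals of length $\ell=\lceil\sqrt N\rceil$. Once $Z_t$ has grown by $s_0$ within an interval, it can be increased in that interval only by a pair first updated there. Such an update is either a first update or a *repeat*, meaning that the pair was already drawn in the same interval. No update increases $Z_t$ by more than one. Therefore

$$Z_\infty\le\sum_x(X^x_1)^-+(s_0+1)\lceil t_0/\ell\rceil+\#\{\text{repeats}\}.$$

The expected number of repeats is at most $t_0\ell/N$. The last two terms are thus $o(N)$ with high probability, as required.

Now let $b=1$, and put

$$z=\Big\lceil\frac{(1+\eta)\log N}{\log\log N}\Big\rceil,\qquad \ell=\lceil N(\log\log N)^2\rceil.$$

The probability that some pair is drawn at least $z$ times in some window $[k\ell,(k+2)\ell)$ with $k\ell\le t_0$ is at most

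$$N(t_0/\ell+1)\,\frac{(2\ell/N)^z}{z!}=N^{-\eta+o(1)}.$$

Outside this event, we claim that $\zeta_t\le z+t/\ell$ for $t\le t_0$. If this holds before $t$, then by (3.5),

$$(n+1)e_t(x)\le n(z+t/\ell)+\sum_{k=1}^n\Big(1-\frac{t-t_k}{\ell}\Big)\le n(z+t/\ell)+z,$$

because at most $z$ terms of the sum are positive. This proves the claim. Hence $Z_\infty\le z+t_0/\ell=(1+o(1))z$.

#### 3.2.4 Recovery time

Let

$$\lambda'=\lambda\frac{(1-\eta)^2}{1+2\eta},\qquad f(s)=\Big(Z-\lambda'\log\frac{\max\{s,s_0\}}{s_0}\Big)^+.$$

We show by induction that $\zeta_t\le f(s(t))$ on the event (3.6), for large $N$. This is clear for $t\le t_0$. For a later $t$, write $s=s(t)$ and $r_k=s(t_k)$. By (3.6),

$$\sum_{k=1}^n\big(f(r_k)-f(s)\big)\le\lambda'\int_{s_0}^s\#\{k:r_k<r\}\,\frac{dr}{r}\le\lambda'(1+2\eta)s\le\Sigma^x_n .$$

So (3.5) gives $(n+b)e_t(x)\le nf(s)$, which completes the induction. It follows that $\log\rho\le\log s_0+Z/\lambda'$. Since $\eta$ is arbitrary, all upper bounds in Theorem 3.1 are proved.

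### 3.3 Bounds in Terms of the Degree

In this subsection and the next, $\delta=\lambda/2$. The penalty $\delta|\pi|$ in (3.3) then limits the influence of distant states.

**Lemma 3.3.** *Suppose that $\beta\delta\ge2+\log d$, and that $\mathrm Ee^{\beta L^x_\infty}\le1+1/d$ for all the processes (3.2), whether driven by $X^x$ or by $\bar X^x$. Then $\mathbf P(Z^*(i)>z+y)\le9e^{-\beta y}$ for all $i$ and $y\ge0$.*

*Proof.* At most $d^\ell$ walks with $\ell$ arcs start at $i$, and each has $|R(\pi)|\le d(\ell+1)$. By independence and Markov's inequality, the probability that the supremum on the right of (3.3) exceeds $y$ is at most

$$\sum_{\ell\ge0}d^\ell e^{\ell+1}e^{-\beta(y+\delta\ell)}\le\frac{e}{1-e^{-1}}\,e^{-\beta y}<4.5\,e^{-\beta y}.$$

Doubling this bound covers both sides. □

*Proof of the upper bounds in Theorem 3.2.* The increments $\delta-X^x_n$ are at most $2$, so $M^x_n>z$ requires $n>z/2$. Lemma 3.2(a) then gives

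$$L^x_\infty\le\frac2z\,(M^x_\infty-z)^+ .$$

Take $\beta=\lambda z/4$. By Lemma 3.2(b),

$$\mathrm Ee^{\beta L^x_\infty}\le1+\int_0^\infty\frac\lambda2\, e^{\lambda y/2}e^{-\lambda(z+y)}\,dy=1+e^{-\lambda z}.$$

For $z\ge8\lambda^{-2}(2+\log d)$ both hypotheses of Lemma 3.3 hold, and $y=z$ gives part (a). For the same $z$, a union bound gives $\mathbf P(Z>2z)\le9Ne^{-\lambda z^2/4}$. Integrating this tail yields the upper bound in part (b). □

### 3.4 Boundedness and Convergence for Countable Problems

We first verify the moment hypothesis of Lemma 3.3 for general stepsizes.

**Lemma 3.4.** *Suppose $\gamma_n<1$ for all $n$. For each $\beta>0$ there is a $z$, depending only on $\beta$, $d$, $\lambda$ and $\{\gamma_n\}$, such that $\mathrm Ee^{\beta L^x_\infty}\le1+1/d$.*

*Proof.* We omit the superscript $x$. Fix $m$, let $v_m=\sum_{n>m}\gamma_n^2$, and take $z=3/\Pi_m$. By induction, $\tilde D_n\ge\Pi_nz-2\ge1$ for $n\le m$. Thus $L_m=0$ and $D_m\ge\delta$. Lowering $D_m$ can only increase the later increments of $L$, so we may assume $D_m=\delta$. Then $D_n\in[0,1]$ for $n\ge m$.

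Define

$$\phi(y)=\int_y^\infty\min\{1,(1-s/\delta)^+\}\,ds .$$

This function is nonnegative and vanishes on $[\delta,\infty)$. Its derivative lies in $[-1,0]$, equals $-1$ on $(-\infty,0]$, and is Lipschitz with constant $1/\delta$. In particular, $\phi(\tilde D_n)=\phi(D_n)+L_n-L_{n-1}$.

Since $\mathrm EX_n\ge2\delta$, we have $\phi'(D_{n-1})(\mathrm EX_n-\delta-D_{n-1})\le0$. Also $|\tilde D_n-D_{n-1}|\le5\gamma_n/2$ for $n>m$. Taylor's formula therefore gives

$$\phi(D_n)+L_n-L_{n-1}\le\phi(D_{n-1})+\gamma_n\phi'(D_{n-1})(X_n-\mathrm EX_n)+4\gamma_n^2/\delta .$$

The middle terms on the right are martingale differences with conditional range at most $2\gamma_n$. Summing over $n>m$ and applying the maximal Azuma–Hoeffding inequality, we obtain

$$\mathbf P\big(L_\infty>y+4v_m/\delta\big)\le e^{-y^2/(2v_m)},\qquad y>0.$$

Since $v_m\to0$, a sufficiently large $m$ proves the lemma. □

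*Proof of Theorem 3.3(a).* Take $\beta=(2+\log d)/\delta$ and $z$ from Lemma 3.4. By Lemma 3.3, all $Z^*(i)$ are finite w.p.1. This proves boundedness.

Let $S_k(i)$ be the set of endpoints of the walks from $i$ with $k$ arcs. Lemma 3.3 gives

$$\mathbf P\big(Z^*(j)>z+k\lambda/2\ \text{ for some }j\in S_k(i)\big)\le9d^ke^{-\beta k\delta}=9e^{-2k}.$$

By the Borel–Cantelli lemma, w.p.1, for each $i$ and all large $k$,

$$Z^*(j)\le z+k\lambda/2,\qquad j\in S_k(i). \tag{3.7}$$

For each $x$ and $j$, form the averages $a_n=(1-\gamma_n)a_{n-1}+\gamma_n\xi_n$ with $\xi_n=c^x_n$ and with $\xi_n=\mathbf 1\{j^x_n=j\}$. They converge to their means w.p.1 [BT96, Prop. 4.1 and Example 4.3]. None of these events involves the schedule. Fix a sample path on which they all occur, and a complete schedule.

Define

$$\underline J(i)=\min_u\liminf_tQ_t(i,u),\qquad \bar J(i)=\min_u\limsup_tQ_t(i,u).$$

Each pair has finitely many successors. So for any $x$ and $\epsilon>0$, the minimum in (2.1) eventually lies in $[\underline J(j)-\epsilon,\ \bar J(j)+\epsilon]$. The convergence of the averages then gives

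$$g(x)+\sum_jp_{xj}\underline J(j)\le\liminf_tQ_t(x)\le\limsup_tQ_t(x)\le g(x)+\sum_jp_{xj}\bar J(j). \tag{3.8}$$

Hence $\underline J\ge T\underline J$ and $\bar J\le T\bar J$.

We claim that $\underline J\ge V$. Put $\psi=V-\underline J$. By Assumption 2.1 and $\underline J\ge T\underline J$, each state $i$ has a pair $x$ with $\psi(i)\le\sum_jp_{xj}\psi(j)-\lambda$. If $\psi(i)>0$, some successor $j$ therefore has $\psi(j)\ge\psi(i)+\lambda$, and $j\ne0$. Repeating this step produces a walk $i_0,i_1,\dots$ with $\psi(i_k)\ge k\lambda$. But $\psi\le Z^*+\Delta$, where the constant $\Delta$ accounts for the choice of $Q_0$. This contradicts (3.7).

The same argument, applied to $\bar J-W$ along the policy $\mu$, gives $\bar J\le W$. Thus $T^kV\le\underline J\le\bar J\le T^kW$ for all $k$. Lemma 2.1(b) yields $\underline J=\bar J=J^*$, and (3.8) completes the proof. □

## 4 A Worst-Case Example

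The problem $\mathcal E(m,k)$ has states $1,\dots,m$ arranged in a ring, or in a half-line if $m=\infty$. Each state has a *stop* control, which leads to state $0$ at no cost, and $k$ *forward* controls, which lead to the next state. A forward control costs $-1$ with probability $q$ and $+1$ otherwise. Thus $N=m(k+1)$, the degree is $k+1$, and stopping is optimal.

Assumption 2.1 holds with $V=-1$, $W=1$ and the stopping policy $\mu$. For forward controls, $X^x_n=c^x_n$. We take $Q_0=0$, so the Q-factors of the stop controls remain zero. Define the *depths* $h_t(x)=-Q_t(x)$ and $h_t(i)=\max_uh_t(i,u)\ge0$. Then $Z\ge\sup_{t,i}h_t(i)-1$. When we describe only a finite initial part of a schedule, it is to be completed by sweeps.

We use two consequences of (2.1) for a forward control $x$. If $m=1$ and there are no delays, then $h_t(1)\ge h_t(x)$, so at the $n$th update of $x$,

$$h_{t+1}(x)\ge h_t(x)-\gamma_nc^x_n. \tag{4.1}$$

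Next let $\gamma_n=1/(n+1)$, with $m$ arbitrary. Suppose the first $n$ updates of $x$ all read a successor depth of at least $H$, and $\Sigma^x_n\le-y$. The resulting depth satisfies $h(x)\ge(nH+y)/(n+1)$, that is,

$$y-h(x)\le\frac{n}{n+1}\,(y-H). \tag{4.2}$$

### 4.1 One State: Lower Bounds in Theorem 3.1

All entries of the table are attained by $\mathcal E(1,N-1)$.

*The entries $\log\log N$.* Let $n_1=\lfloor\log N/(2\log(1/q))\rfloor$. With high probability, some control has its first $n_1$ costs equal to $-1$. By (4.1), it reaches depth $\log\log N-O(1)$.

*The entries $qN$.* Since $\gamma_1=1$, each first update with cost $-1$ increases $h_t(1)$ by one. In the first sweep $h_t(1)$ never decreases, so it reaches $(q-o(1))N$ with high probability.

Under a random schedule, $h_t(1)$ can decrease only when its unique maximizing control is drawn, and then by at most one, by (4.1). The expected total decrease before $t_0$ is thus at most $s_0$. By (3.6), all first updates occur before $t_0$, and the same lower bound follows.

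*The entry $\kappa N$.* Update the forward controls one after another, each $N$ times in a row. Choose the delayed times so that every Q-factor is read at its lowest past value. Each update then reads $H_t=\max_{\tau\le t}h_\tau(1)$.

Because $\gamma_1=1$, induction shows that after the $n$th update of $x$, $H_t-h_t(x)=D^x_n$ and $H_t$ has increased by $L^x_n$ during the block of $x$. Here $z=\delta=0$ in (3.2). The final value of $H_t$ is therefore $\sum_xL^x_N$, summed over the forward controls. By (3.4) and Chebyshev's inequality, this is $(\kappa+o(1))N$ with high probability.

*The entry $\theta^{-1}\log N$.* Let $n=\lfloor(1-\eta)\log N/(\lambda\theta)\rfloor$. Update the forward controls one after another, each $n$ times in a row, without delays. Stirling's formula gives $\mathbf P(B_n\le-\lambda n)=e^{-\lambda\theta n+o(n)}$. So with high probability at least $N^{\eta/2}$ controls have $\Sigma^x_n\le-\lambda n$.

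Let $H$ be the depth of the state at the start of a block. The depth stays at least $H$ during the block, since earlier controls are left untouched. By (4.2), each of the favorable blocks multiplies $(\lambda n-H)^+$ by at most $n/(n+1)$. The final depth is thus at least $\lambda n-o(1)$.

*The entry $\log N/\log\log N$.* Generate the random order by independent unit-rate Poisson clocks, one for each pair. Let $n=\lfloor(1-\eta)\log N/\log\log N\rfloor$ and $r_0=An$, where $A$ is a fixed positive integer. Call a forward control *favorable for period $r$* if it is updated exactly $n$ times in $[0,r_0]$, all within $(r-1,r]$ and all with cost $-1$. This event has probability

$$e^{-r_0}q^n/n!=N^{-1+\eta+o(1)},$$

independently across controls. With high probability, every period $r\le r_0$ has a favorable control.

Choose one for each period, let $H_r$ be its depth at the end of that period, and put $H_0=0$. It keeps this depth until $r_0$, so (4.2) gives $n-H_{r}\le\frac n{n+1}(n-H_{r-1})$. Hence $H_{r_0}\ge(1-e^{-A}-o(1))n$. Taking $A$ large and $\eta$ small completes the proof of Theorem 3.1(a).

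*Recovery times.* Suppose $x$ has depth $H$ after its $\nu$th update. By (4.1), its depth after update $n\ge\nu$ is at least

$$H-\lambda\log(n/\nu)-G,\qquad\text{where }\ G=\sup_{n'\ge\nu}\sum_{\nu<l\le n'}\gamma_l(c^x_l-\lambda).$$

So (2.2) fails, and the greedy policy is improper, as long as $\log n<\log\nu+(H-G-1)/\lambda$.

For the entries $\log\log N$, take the lowest-numbered control whose first $n_1$ costs are $-1$, and $\nu=n_1$. Its later costs are independent of this choice, so $G$ is bounded in probability. For the other entries, take a control that reaches depth $(1-\epsilon)z_N$. The maximal Hoeffding inequality and a union bound give $G=O(\sqrt{\log N})=o(z_N)$ with high probability, simultaneously for all $x$ and $\nu$. In these cases $\log\log N=o(z_N)$ as well. Finally, (3.6) converts update counts into rounds. This proves Theorem 3.1(b). □

### 4.2 A Ring: Lower Bound in Theorem 3.2

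For large $d$, the problem $\mathcal E(1,d-1)$ gives $\mathrm EZ\ge\log d/(2\theta)$, by Section 4.1. It remains to obtain order $\sqrt{\log N}$ with degree two.

Take $\mathcal E(m,1)$ with $m=\lfloor N/2\rfloor$, and let $\ell=\big\lfloor\sqrt{\log N/(2\log(1/q))}\big\rfloor$. Update the forward controls of states $m,m-1,\dots,1$ in that order, each $\ell$ times in a row, without delays. Divide the states into $\lfloor m/\ell\rfloor$ disjoint segments of length $\ell$. In each segment, all $\ell^2$ sampled costs equal $-1$ with probability at least $N^{-1/2}$, independently of the others. So with high probability some segment has this property.

Applying (4.2) along that segment, with $n=y=\ell$, gives a depth of at least $\ell\big(1-(1+1/\ell)^{-\ell}\big)\ge\ell/2$. This proves Theorem 3.2(b). □

### 4.3 A Half-Line: Proof of Theorem 3.3(b)

Let $\gamma_\nu=1$, and take $\mathcal E(\infty,k)$ with $(1-q)^k<1/2$. For each state $i$, let $Y_i$ be the maximum of $-c^x_\nu$ over its forward controls. The $Y_i$ are i.i.d. with mean $a=1-2(1-q)^k>0$.

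Put $b_0=0$ and $b_r=r!$ for $r\ge1$. Stage $r$ of the schedule has two parts, neither of which uses delays.

In the first part, visit the untouched states $i=b_r,b_r-1,\dots,b_{r-1}+1$ in that order, and update each of their controls exactly $\nu$ times. Since $\gamma_\nu=1$, this leaves $h(i)\ge h(i+1)+Y_i$. By the strong law of large numbers, w.p.1,

$$h(b_{r-1}+1)\ge\sum_{b_{r-1}<i\le b_r}Y_i=(a+o(1))\,b_r .$$

In the second part, visit $i=b_{r-1},\dots,1$. Update each control at least once, and update each forward control often enough that its depth is at least $h(i+1)-2$. A deterministic number of updates suffices, because every target depth is at least $h(i+1)-1$, $\|Q_t\|\le t$, and $\sum_n\gamma_n=\infty$.

The resulting schedule is deterministic and complete. For all large $r$, any fixed forward control $x$ ends stage $r$ with depth at least $(a+o(1))b_r-2b_{r-1}$, which tends to infinity. Hence $\liminf_tQ_t(x)=-\infty$ w.p.1. □

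If every unit stepsize is replaced by any number in $(0,1)$, Theorem 3.3(a) applies to the same problem and schedule. The Q-factors of the forward controls then converge to their optimal value $\lambda$.
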